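# The Minimal Number of Grid Nodes of a State Constrained Semi-Lagrangian Scheme for the Minimum Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the minimum time to a target is wanted at one point only, a monotone scheme can be run on a subset of the grid, the other nodes being forbidden. We ask how small this subset can be. For an isotropic speed in dimension $d$, a mesh step $h$ and a tolerance $\varepsilon\ge Ch$, we show that the minimal number of nodes is of order $h^{-1}\varepsilon^{-(d-1)/2}$, if the value function is smooth along the optimal trajectory and this trajectory is not aligned with the grid. The lower bound holds for arbitrary subsets. For $\varepsilon\gg h\log(1/h)$, we find the exact asymptotic constant in the plane, and the constant up to a factor $e^{o(d)}$ in dimension $d$. A weaker lower bound holds for Lipschitz speeds. As an application, we show that no choice of the restricted domains can lower the complexity exponent $(d+1)/2$ of the multilevel fast-marching method.

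## 1. Introduction

### 1.1. Motivation and Context

On a graph, one can delete every node outside a shortest path without changing the distance between its endpoints. The A\* algorithm attains this ideal when its heuristic is exact. Similar domain restrictions have been proposed for the fast-marching method of Tsitsiklis [Ts95] and Sethian [Se96], for instance by Yershov and LaValle [YL12] and by Clawson, Chacon and Vladimirsky [CCV14]. In this setting each update reads several neighbors, so deleting nodes creates an error. In [CCV14], this error is studied through the controlled Markov chain associated with the scheme [KD01].

The multilevel fast-marching method of Akian, Gaubert and Liu [AGL23] restricts fine grids to neighborhoods of optimal trajectories found on coarse grids. Assuming an error estimate that is uniform over these neighborhoods, they obtain a complexity $\widetilde O(\varepsilon^{-(d+1)/2})$ in typical smooth cases. The bound becomes $\widetilde O(\varepsilon^{-1})$, as in dimension one, if the scheme has order $1$ and the value function is stiff enough. Partly with this aim, Akian and Liu [AL24, Section 5] study the semi-Lagrangian scheme under a state constraint. They give an error bound $O(h/\delta)$ at points whose $2\delta$-optimal trajectories satisfy the constraint.

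These works bound from above the error caused by particular restrictions. However, the constrained scheme of [AL24] makes sense on any set of nodes, so one can ask for the *smallest set on which it is still accurate*. Its size bounds from below the work of every domain restriction method, even one that knows the optimal trajectory in advance. We know of no earlier lower bound for this quantity.

The closest continuous problem is that of confining a diffusion to a domain at minimal control cost. It was studied by Lasry and Lions [LL89], and related isoperimetric inequalities appear in [FGMP13]. For Brownian noise and a quadratic cost, it reduces to the Faber–Krahn problem. In our case the set may be arbitrarily rough, its section may vary along the trajectory, and the noise is anisotropic and depends on the control.

### 1.2. Contribution

Let $N(h,\varepsilon)$ be the least number of nodes on which the restricted scheme overestimates the minimum time from a given point by at most $\varepsilon$. Put $n=d-1$. We assume that the optimal trajectories are not aligned with the grid, in the sense of (A3) or (A4) below.

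For Lipschitz speeds, Theorem 3.5 gives $N\ge c\,h^{-1}(\varepsilon+\sqrt h)^{-n/2}$. In the smooth case, Theorem 4.6 gives $N\asymp h^{-1}\varepsilon^{-n/2}$ for all small $\varepsilon\ge Ch$. For $h\log(1/h)\ll\varepsilon\ll1$, it also gives
$$
c_n^--o(1)\ \le\ \frac{h\,(2\varepsilon)^{n/2}\,N(h,\varepsilon)}{\mathcal I^{(d+1)/2}}\ \le\ c_n^++o(1).
$$
Here $\mathcal I$ is an explicit integral, along the trajectory, involving the determinant of the transverse numerical diffusion. The constants satisfy $c_1^-=c_1^+=\pi$ and $(c_n^+/c_n^-)^{1/n}\to1$. Corollary 5.1 deduces that the exponent $(d+1)/2$ cannot be lowered, and that the one-dimensional complexity is impossible whatever the stiffness.

The lower bounds rest on a regularity estimate for the occupation measure of any nearly optimal chain. We use several classical tools: logarithmic test functions [DV75], dyadic truncations and pseudo-Poincaré inequalities [BCLS95], the blow-up method [FM92], and the transport method for functional inequalities [Kn57, CNV04]. The upper bound uses a logarithmic barrier, as in [LL89]. No error estimate from [AL24] or [AGL23] is needed.

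Section 2 defines the schemes and the quantity $N$. Section 3 studies the occupation measure and proves the general lower bound. Section 4 treats the smooth case, and Section 5 contains the application.

## 2. Preliminaries

### 2.1. The Minimum Time Problem

Let $d\ge2$ and $n=d-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\mathcal K$ be a nonempty compact target. The starting point is $0\notin\mathcal K$.

**Assumption (A1).** The speed $f:\mathbb R^d\to\mathbb R$ is Lipschitz, and $0<\underline f\le f\le\overline f$.

We write $\ell=1/f$. The minimum time $T(x)$ is the infimum of $\int\ell(\gamma)|\dot\gamma|$ over curves from $x$ to $\mathcal K$. It satisfies $|\nabla T|\le\ell$ almost everywhere. We set $T_0=T(0)$.

### 2.2. Full Discretization Schemes

The grid is $h\mathbb Z^d$, and the stencil is a finite set $V\subset\mathbb Z^d$ containing the vectors $\pm e_i$.

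**Assumption (A2).** The weights $\lambda_v:\mathbb S\to[0,1]$, $v\in V$, and the step length $\tau:\mathbb S\to(0,\infty)$ are Lipschitz, and
$$
\sum_v\lambda_v(\alpha)=1,\qquad \sum_v\lambda_v(\alpha)\,v=\tau(\alpha)\,\alpha,\qquad \lambda_v(v)=1\ \text{ for } v=\pm e_i .
$$

Put $q_v=\lambda_v/\tau$. A direction $\alpha$ is *regular* if $\{v:\lambda_v(\alpha)>0\}$ generates the group $\mathbb Z^d$. The regular directions form an open set. If the rows of the $n\times d$ matrix $\Pi$ are an orthonormal basis of $\alpha^\perp$, we define
$$
\Sigma(\alpha)=\sum_v q_v(\alpha)(\Pi v)(\Pi v)^{\mathsf T},\qquad \Delta(\alpha)=\det\Sigma(\alpha).
$$
The number $\Delta(\alpha)$ does not depend on $\Pi$, and it is positive when $\alpha$ is regular.

In each of the following examples, $\alpha$ is regular exactly when none of its coordinates vanishes.

1. The upwind scheme of [Ts95, Se96] has $q_{\pm e_i}(\alpha)=(\pm\alpha_i)_+$ and $\tau=1/\|\alpha\|_1$. Here $\Delta(\alpha)=\|\alpha\|_1\prod_i|\alpha_i|$.
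2. The semi-Lagrangian scheme with multilinear interpolation at $x+h\alpha$ has $\tau=1$.
3. For $d=2$, the interpolation of [CF07] used in [AL24] has $\tau=1$ and $\Delta(\alpha)=|\alpha_1\alpha_2|(2-\|\alpha\|_1)$. Its extension to $d\ge3$ in [AL24] has some negative weights and is not covered.

Constants $c,C>0$ may depend on $d$, $f$, $\mathcal K$ and the scheme. They never depend on $h$, $\varepsilon$ or the set $S$ below. The step $h$ is always small.

### 2.3. Restriction to a Set of Nodes

For a finite set $S\subset h\mathbb Z^d\setminus\mathcal K$, let $z_S$ be the unique solution of
$$
z_S(x)=\min_{\alpha\in\mathbb S}\Big\{\big(1-h\tau(\alpha)\ell(x)\big)\sum_v\lambda_v(\alpha)z_S(x+hv)+h\tau(\alpha)\ell(x)\Big\},\quad x\in S,\tag{1}
$$
with $z_S=0$ on $\mathcal K$ and $z_S=1$ at all other nodes. For $\tau=1$, this is the constrained scheme of [AL24]. The computed time is $T_S=-\log(1-z_S(0))$, and we define
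$$
N(h,\varepsilon)=\min\{|S|:\ T_S\le T_0+\varepsilon\},\qquad \min\emptyset=+\infty .
$$

Equation (1) is the dynamic programming equation of a chain $\xi_k$ that starts at $0$ and, under the control $\alpha_k$, moves by $hv$ with probability $\lambda_v(\alpha_k)$. Let $k^*$ be its exit time from $S$, and let $P_k=\prod_{i<k}(1-h\tau(\alpha_i)\ell(\xi_i))$. Then $e^{-T_S}$ is the maximum over strategies of $\mathrm E[P_{k^*}\mathbf 1_{\xi_{k^*}\in\mathcal K}]$, with $P_\infty=0$.

The classical fast-marching method uses no discount and assigns $+\infty$ to forbidden nodes. The corresponding value $U_S$ is the infimum of $\mathrm E\sum_{k<k^*}h\tau(\alpha_k)\ell(\xi_k)$ over the strategies that exit in $\mathcal K$ almost surely. Define $N'$ like $N$, with $U_S$ in place of $T_S$. Jensen's inequality gives $T_S\le(1+Ch)U_S$, so
$$
N(h,\varepsilon+Ch)\le N'(h,\varepsilon)\qquad(\varepsilon\le1).\tag{2}
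$$
We prove lower bounds for $N$ and upper bounds for $N'$. By (2), all of them hold for both.

## 3. The Restricted Scheme: Occupation Measure and a First Lower Bound

In this section, $S$ is any finite set with $T_S\le T_0+\varepsilon$, and $\varepsilon\le1$.

### 3.1. Controlled Markov Problem and Its Occupation Measure

Let $\alpha(x)$ be a minimizer in (1), and run the chain with this feedback. Define
$$
m(x)=h\tau(\alpha(x))\,\mathrm E\sum_{k<k^*}P_k\mathbf 1_{\xi_k=x},\qquad \bar m(x)=\mathrm E\big[P_{k^*}\mathbf 1_{\xi_{k^*}=x}\big].
$$
Thus $m$ is carried by $S$, and $\bar m(\mathcal K)=e^{-T_S}$. Write
$$
\nabla_v\psi(x)=\psi(x+hv)-\psi(x),\qquad |\nabla^h\psi|^2=\sum_{v\in V}(\nabla_v\psi)^2,\qquad \mathcal A\psi=\frac1h\sum_vq_v(\alpha)\nabla_v\psi .
$$
Sums without an index run over the grid. Telescoping $P_k\psi(\xi_k)$ gives, for bounded $\psi$,
$$
\sum m\,\big[\mathcal A\psi-\ell\,(\psi+h\tau\mathcal A\psi)\big]=\sum\bar m\,\psi-\psi(0).\tag{3}
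$$
With $\psi=1$ we get $\sum m\ell+\sum\bar m=1$. Since $\psi+h\tau\mathcal A\psi$ is an average of values of $\psi$, it follows that
$$
\sum m\le\overline f,\qquad \Big|\sum m\,\mathcal A\psi\Big|\le2\sup|\psi|.\tag{4}
$$

We measure the progress of the chain with a smooth substitute for $T_0-T$.

**Definition 3.1.** Let $1\le\Lambda\le h^{-1/2}$. A *clock with parameter* $\Lambda$ is a function $t\in C^2(\mathbb R^d)$ such that
$$
|t|\le C,\quad |\nabla t|\le\ell,\quad |D^2t|\le C\Lambda,\quad |t(0)|\le Ch\Lambda,\quad t\ge T_0\text{ on }\mathcal K .
$$

A clock with $\Lambda=h^{-1/2}$ always exists. To obtain it, mollify $t_*=T_0-\min(T,T_0+1)$ at scale $\sqrt h$, multiply by $1-C\sqrt h$, and add $C'\sqrt h$.

Given a clock, set $\bar\varepsilon=\varepsilon+h\Lambda$ and $a=f\nabla t$. The field $a$ is $C\Lambda$-Lipschitz and $|a|\le1$. The *excess*
$$
\mathcal E=\ell-\alpha\cdot\nabla t\ \ge\ \tfrac{\ell}{2}|\alpha-a|^2\tag{5}
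$$
attains this lower bound where $|a|=1$.

**Lemma 3.2.** *We have $T_S\ge T_0-Ch\Lambda$ and*
$$
\sum m\,e^t\mathcal E\le\varepsilon+Ch\Lambda.\tag{6}
$$
*Moreover, for every Lipschitz function $\theta:\mathbb R\to[0,1]$,*
$$
\Big|\sum m\,e^t\ell\,\theta(t)-\int_0^{T_0}\theta\Big|\le C(\bar\varepsilon+h\operatorname{Lip}\theta).\tag{7}
$$

*Proof.* Let $F=e^t-e^{T_0}\mathbf 1_{\mathcal K}\ge0$. Taking $\psi=e^t$ in (3), we obtain
$$
\sum m\,e^t\mathcal E+\sum\bar mF+e^{T_0-T_S}=1+O(h\Lambda).
$$
The first two terms are nonnegative and the third is at least $1-\varepsilon$. This proves the first two claims. It also gives $\sum\bar mF\le C\bar\varepsilon$ and $e^{T_0-T_S}=1+O(\bar\varepsilon)$.

Now take $\psi=e^t\int_0^t\theta$. The bracket in (3) equals $e^t\ell\,\theta(t)+O(\mathcal E+h\Lambda+h\operatorname{Lip}\theta)$. On the right side of (3), we have $\psi=e^{T_0}\mathbf 1_{\mathcal K}\int_0^{T_0}\theta+O(F)$ and $\psi(0)=O(h\Lambda)$. This gives (7). $\square$

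If the optimal trajectory follows a grid line, one row of nodes suffices. A lower bound therefore needs a condition on directions.

**Assumption (A3).** Every optimal trajectory from $0$ has a regular direction on a set of positive length.

**Lemma 3.3.** *Under (A1)–(A3), there is a compact set $Q$ of regular directions such that $m(\{\alpha\in Q\})\ge c$ for small $h$ and $\varepsilon$. If the optimal trajectory is unique, the mass of $m$ outside any neighborhood of it tends to $0$ as $h,\varepsilon\to0$.*

*Proof.* As in [AL24], we compare the chain with the polygon that starts at $0$ and has steps $h\tau(\alpha_k)\alpha_k$. Their difference is a martingale with increments $O(h)$. Fix $C_0$ such that $P_k\le e^{-T_0-1}$ for $k\ge C_0/h$. By Doob's inequality, the difference stays below $h^{1/4}$ up to step $\min(k^*,C_0/h)$, outside an event of probability $O(\sqrt h)$.

Outside this event, $P_{k^*}\mathbf 1_{\xi_{k^*}\in\mathcal K}\le e^{-T_0}+o(1)$. This bounded variable has mean at least $e^{-T_0-\varepsilon}$, so it tends to $e^{-T_0}$ in probability. Hence, with probability tending to $1$, we have $k^*\le C_0/h$, the polygon ends within $o(1)$ of $\mathcal K$, and its travel time is $T_0+o(1)$.

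Parametrize any sequence of such polygons by arc length. A subsequence converges uniformly to a $1$-Lipschitz curve $\gamma$ from $0$ to $\mathcal K$ with $\int\ell(\gamma)=T_0\le\int\ell(\gamma)|\dot\gamma|$. So $\gamma$ is optimal and has unit speed. The velocities converge weakly in $L^2$ and their norms converge, so they converge strongly.

Exhaust the open set of regular directions by compact sets. Arguing by contradiction with (A3), we find $Q$ such that, for small $h$ and $\varepsilon$, all these polygons have their direction in $Q$ on a length at least $c$. Since $P_k\ge c$ for $k\le C_0/h$, the first claim follows. The second follows from the uniform convergence, since each realization of the chain contributes at most $\overline f$ to $m$. $\square$

### 3.2. Regularity of the Occupation Measure

The next lemma shows that $\sqrt m$ varies slowly, although nothing is assumed about the shape of $S$.

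**Lemma 3.4.** *Let $\alpha_0$ be regular. There are $r_0,C>0$ with the following property. Let $\zeta:\mathbb R^d\to[0,1]$ be Lipschitz and vanish where $|a-\alpha_0|>r_0$. Let $0<\mu_1<\mu_2$ and $u=\min(\max(\sqrt m,\mu_1),\mu_2)$. Then*
$$
\sum\zeta|\nabla^hu|^2\le C\sum\zeta m\,\mathcal E+Ch(\Lambda+\operatorname{Lip}\zeta)\Big(1+\log\frac{\mu_2}{\mu_1}\Big).
$$

*Proof.* Extend $q_v$ to $\mathbb R^d$ by homogeneity of degree one. Write $p_v=q_v(a(x))$ and $q_v=q_v(\alpha(x))$, with $\alpha(x)$ arbitrary outside $S$. Choose $r_0$ so that $p_v\ge c$ on the support of $\zeta$ for every $v$ in $V_0=\{v:\lambda_v(\alpha_0)>0\}$.

We have $\nabla_v\log u\le\nabla_vu/u$. Also, $\nabla_vu\ge0$ where $\sqrt m<u$, and $\nabla_vu\le0$ where $\sqrt m>u$. In all cases,
$$
m\,\nabla_v\log u\le\min(\sqrt m,u)\,\nabla_vu\le u\,\nabla_vu .
$$
Therefore
$$
q_v\,m\,\nabla_v\log u\le p_v\,u\nabla_vu+|q_v-p_v|\sqrt m\,|\nabla_vu|.
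$$
Use $2u\nabla_vu=\nabla_v(u^2)-(\nabla_vu)^2$, multiply by $\zeta$, and sum:
$$
\frac12\sum_{x,v}\zeta p_v(\nabla_vu)^2\le\frac12\sum_{x,v}\zeta p_v\nabla_v(u^2)-h\sum m\,\zeta\,\mathcal A\log u+\sum_{x,v}\zeta|q_v-p_v|\sqrt m\,|\nabla_vu| .
$$
We bound the three terms on the right.

- Since $0\le u^2-\mu_1^2\le m$, summation by parts bounds the first by $Ch(\Lambda+\operatorname{Lip}\zeta)$.
- Inequality (4) with $\psi=\zeta\log(u/\mu_1)$ bounds the second by $Ch(1+\operatorname{Lip}\zeta)\log(\mu_2/\mu_1)$.
- By (5), the third is at most $C(\sum\zeta m\mathcal E)^{1/2}(\sum\zeta|\nabla^hu|^2)^{1/2}$.

Finally, each $v\in V$ is a finite sum of elements of $\pm V_0$, and $\sum|\nabla^hu|^2\le C\sum m\le C$. Hence
$$
\sum\zeta|\nabla^hu|^2\le C\sum_{x,v}\zeta p_v(\nabla_vu)^2+Ch\operatorname{Lip}\zeta .
$$
Young's inequality concludes the proof. $\square$

### 3.3. A Lower Bound Under a Lipschitz Assumption

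**Theorem 3.5.** *Under (A1)–(A3), for all small $h$ and $\varepsilon$,*
$$
N(h,\varepsilon)\ge c\,h^{-1}(\varepsilon+\sqrt h)^{-n/2}.
$$
*If there is a clock with $\Lambda=1$, then $\sqrt h$ can be replaced by $h$.*

*Proof.* We show that a fixed amount of mass lies on nodes where $m\le Ch\bar\varepsilon^{n/2}$.

Cover $Q$ by finitely many balls $B(\alpha_0,r_0/4)$, with $r_0$ as in Lemma 3.4. By Lemma 3.3, one of them contains $\alpha(x)$ on a set of mass at least $c$. Let $\zeta$ be a Lipschitz function of $a$, equal to $1$ for $|a-\alpha_0|\le r_0/2$ and to $0$ for $|a-\alpha_0|\ge r_0$. Then $\operatorname{Lip}\zeta\le C\Lambda$. By (5) and (6), $m(\{\zeta=1\})\ge3c_0$ for some constant $c_0>0$, when $\bar\varepsilon$ is small.

**Step 1: the mass of small cubes.** Let $M\ge1$. Call $x\in S$ *good* if
$$
m(\{x':|t(x')-t(x)|\le s\})\le Ms\qquad\text{for all }s\ge h .
$$
For each bad node, choose an interval centered at $t(x)$ that violates this inequality. Vitali's lemma gives a disjoint subfamily whose triples cover all these centers. Its radii satisfy $s_i\ge h$ and $\sum_i s_i\le\overline f/M$.

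Let $I$ be the union of the triples, and let $\theta=(1-\operatorname{dist}(\cdot,I)/(h\sqrt M))_+$. Then $\int\theta+h\operatorname{Lip}\theta\le C/\sqrt M$. By (7), the bad nodes have mass at most $C(M^{-1/2}+\bar\varepsilon)$. We fix $M$ so that this is at most $c_0$ for small $\bar\varepsilon$.

Since $t$ is Lipschitz, there is a constant $M'$ such that, for good $x$ and every integer $k\ge1$, the mean of $m$ over the cube $x+h\{0,\dots,k-1\}^d$ is at most $M'hk^{-n}$.

**Step 2: the mass of a dyadic level.** For $\mu>0$, let $S_\mu$ be the set of good nodes with $\zeta=1$ and $2\mu\le\sqrt m<4\mu$. Suppose that it is nonempty. Then $4\mu^2\le M'h$, so
$$
k:=\lceil(4M'h/\mu^2)^{1/n}\rceil\le C(h/\mu^2)^{1/n}.
$$
Take $(\mu_1,\mu_2)=(\mu,2\mu)$ in Lemma 3.4, and set $F=\zeta\,(u-\mu)$. Then $0\le F\le\sqrt m$, and the lemma and (6) give $\sum|\nabla^hF|^2\le C\bar\varepsilon$.

Let $\bar F(x)$ be the mean of $F$ over the above cube. On $S_\mu$ we have $F=\mu$ and $\bar F\le(M'hk^{-n})^{1/2}\le\mu/2$. Each translation in the cube is a sum of at most $dk$ unit steps, so
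$$
m(S_\mu)\le16\mu^2|S_\mu|\le64\sum(F-\bar F)^2\le Ck^2\sum|\nabla^hF|^2\le C(h/\mu^2)^{2/n}\,\bar\varepsilon .
$$

**Step 3: conclusion.** Sum over $\mu=2^i\mu_0$, $i\ge0$, where $\mu_0^2=C_1h\bar\varepsilon^{n/2}$. For $C_1$ large, the total is at most $c_0$. So a mass at least $c_0$ lies on nodes of $S$ where $m<4\mu_0^2$. Hence $|S|\ge c_0/(4\mu_0^2)$. $\square$

## 4. Sharp Asymptotics Under a Smoothness Assumption

### 4.1. Coordinates Along the Optimal Trajectory

**Assumption (A4).**

(i) The optimal trajectory $\gamma:[0,T_0]\to\mathbb R^d$ from $0$, parametrized by time, is unique. In a neighborhood of it, $T=(T_0-t)_+$, where $t$ is a $C^\infty$ solution of $|\nabla t|=\ell$.

(ii) The direction $\hat\gamma=\dot\gamma/|\dot\gamma|$ is regular at almost every time.

When $f$ is smooth and $\mathcal K$ is a smooth domain, (i) holds for all starting points outside a closed null set, the closure of the cut locus [MM03]. Note that (A4) implies (A3).

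We complete $t$ to smooth coordinates $(t,Y)\in\mathbb R\times\mathbb R^n$ near $\gamma$, with $Y$ constant on the gradient lines of $t$ and $Y=0$ on $\gamma$. Thus $DY\,\nabla t=0$. We extend $\gamma$ slightly at both ends along $\{Y=0\}$.

**Lemma 4.1.** *Under (A1) and (A4), there is a clock with $\Lambda=1$, independent of $h$, which coincides with $t$ near $\gamma$.*

*Proof.* For small $r$, work on $\mathcal N=\{-2r<t<T_0+2r,\ |Y|<2r\}$, where $t_*=\min(t,T_0)$. Put
$$
\omega=e^{-t}(|Y|-r)_+^3+(-t-r)_+^3 .
$$
We have $\partial_t\omega\le0$ and $|\partial_Y\omega|^2\le C|\partial_t\omega|$. So, for small $\delta>0$, the function $t_1=t+\delta\omega$ satisfies
$$
|\nabla t_1|^2\le\ell^2(1-\delta|\partial_t\omega|)^2+C\delta^2|\partial_t\omega|\le\ell^2 .
$$
Moreover $t_1\ge t_*$, with equality on $\gamma([0,T_0])$, and $t_1\ge t_*+4c$ near $\partial\mathcal N$ for some $c>0$. Mollification gives a smooth $t_2$ on $\mathbb R^d$, with bounded derivatives, such that $|\nabla t_2|\le\ell$ and $t_*+c\le t_2\le t_*+2c$.

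Let $\varrho$ be smooth and convex, with $\varrho(s)=|s|$ for $|s|\ge c/2$. Take $\frac12(t_1+t_2-\varrho(t_1-t_2))$ in $\mathcal N$, and $t_2$ outside. This function equals $t_2$ near $\partial\mathcal N$ and $t$ near $\gamma([0,T_0])$. Its gradient is a convex combination of $\nabla t_1$ and $\nabla t_2$. It is nondecreasing in $(t_1,t_2)$, so it is at least $t_*$, which equals $T_0$ on $\mathcal K$. $\square$

We use this clock from now on. Let $\mathbb B$ be the open unit ball of $\mathbb R^n$, and $\lambda_{\mathbb B}$ the first Dirichlet eigenvalue of its Laplacian. Define
$$
\mathcal I=\int_0^{T_0}\big(f(\gamma)\,\Delta(\hat\gamma)\big)^{\frac2{d+1}}dt,\qquad c_n^-=n^n\pi^{n/2}\frac{\Gamma(n/2)}{\Gamma(n)},\qquad c_n^+=|\mathbb B|\,\lambda_{\mathbb B}^{n/2}.
$$

### 4.2. The Constant in the Lower Bound

For a density $\rho(t,y)$ on $\mathbb R\times\mathbb R^n$ and $0\le i\le n$, let $\rho_i$ be its marginal in $(t,y_1,\dots,y_i)$. We write $\partial_j=\partial/\partial y_j$. The following lemma replaces the Faber–Krahn inequality.

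**Lemma 4.2.** *Let $\rho$ be a probability density whose marginals $\rho_i$ are smooth and positive, with $\nabla\log\rho_i$ bounded. Let $\sigma_1,\dots,\sigma_n>0$ and*
$$
J_0=\sum_j\sigma_j^2\int(\partial_j\log\rho_j)^2\rho .
$$
*If $B\subset\{\rho_0\le M\}$ is measurable and $\int_B\rho\ge1-\delta$, then*
$$
M\,|B|\,(J_0/4)^{n/2}\ge(c_n^--\varpi(\delta))\,\sigma_1\cdots\sigma_n ,
$$
*where $\varpi$ depends only on $n$, and $\varpi(\delta)\to0$ as $\delta\to0$.*

*Proof.* Consider the probability density $\omega(p)=Z^{-1}(1+|p|^2)^{-n-1}$ on $\mathbb R^n$. The formula $\int(1+|p|^2)^{-s}dp=\pi^{n/2}\Gamma(s-\frac n2)/\Gamma(s)$ gives $\int|p|^2\omega=1$ and $2Zn^n=c_n^-$.

For each $t$, let $R(t,\cdot)$ be the Knothe map from $\rho(t,\cdot)/\rho_0(t)$ to $\omega$. Its component $R_j(t,y_1,\dots,y_j)$ is the increasing rearrangement, in $y_j$, between the $j$-th conditional laws. Thus
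$$
\rho=\rho_0\,\omega(R)\,\mathcal J,\qquad \mathcal J=\prod_j\partial_jR_j,\qquad \int|R|^2\rho=1 .
$$
The functions $R_j\rho_j$ and $R_j\partial_j\rho_j$ are integrable, so we may integrate by parts. With the arithmetic–geometric mean and Cauchy–Schwarz inequalities, this gives
$$
n(\sigma_1\cdots\sigma_n)^{1/n}\int\rho\,\mathcal J^{1/n}\le\sum_j\sigma_j\int\rho\,\partial_jR_j=-\sum_j\sigma_j\int\rho\,R_j\,\partial_j\log\rho_j\le\sqrt{J_0}.
$$
On the other hand, by Hölder's inequality,
$$
\Big(\frac ZM\Big)^{\frac1{n+1}}\int_B(1+|R|^2)\rho\le\int_B\big(\rho\,\mathcal J^{1/n}\big)^{\frac n{n+1}}\le\Big(\int\rho\,\mathcal J^{1/n}\Big)^{\frac n{n+1}}|B|^{\frac1{n+1}} .
$$
Under $\rho$, the variable $R$ has the fixed law $\omega$. So $\int_B(1+|R|^2)\rho$ tends to $2$ as $\delta\to0$, uniformly in $\rho$ and $B$. Raise the last inequality to the power $n+1$ and combine it with the previous one. $\square$

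**Proposition 4.3.** *Under (A1), (A2) and (A4), as $h,\varepsilon\to0$ with $h\log(1/h)/\varepsilon\to0$,*
$$
\liminf\ h(2\varepsilon)^{n/2}N(h,\varepsilon)\ge c_n^-\,\mathcal I^{(d+1)/2}.
$$

*Proof.* Take a sequence of optimal sets $S$ realizing the lower limit, which we may assume finite. Consider the images under $t$ of the measures $h\varepsilon^{n/2}\mathbf 1_S$ and $\varepsilon^{-1}me^t\mathcal E$ on the grid. Along a subsequence, they converge weakly to measures $\mathsf n$ and $\mathsf e$ on $\mathbb R$. By (6), $\mathsf e(\mathbb R)\le1$. We shall prove that their derivatives with respect to Lebesgue measure satisfy
$$
\mathsf n'\,(2\mathsf e')^{n/2}\ge c_n^-\,f(\gamma)\Delta(\hat\gamma)\quad\text{a.e. in }(0,T_0).\tag{8}
$$
Raising (8) to the power $2/(n+2)$, integrating, and using Hölder's inequality then gives $2^{n/2}\mathsf n(\mathbb R)\ge c_n^-\mathcal I^{(n+2)/2}$, which is the claim.

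Fix $t_0\in(0,T_0)$ at which both derivatives are finite and $\alpha_0=\hat\gamma(t_0)$ is regular. Put $f_0=f(\gamma(t_0))$. After a linear change of $Y$, the matrix $\Pi=DY(\gamma(t_0))$ has orthonormal rows, and $\Sigma(\alpha_0)$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_n>0$. Put $\sigma_{n+1}=0$.

We use two small parameters $r$ and $\delta$. Here $o(1)$ denotes a quantity that vanishes when first $h\to0$ and then $r\to0$, with $\delta$ fixed. Inequalities are understood in this order of limits. Constants may depend on $t_0$, and depend on $r$ or $\delta$ only when indicated.

Let $\zeta$ be a smooth cutoff supported in $\{|t-t_0|<r/2,\ |Y|<r\}$ and equal to $1$ on $\{|t-t_0|\le(r-r^2)/2,\ |Y|\le r/2\}$. Set
$$
w=h/\sqrt\varepsilon,\qquad y=Y/w,\qquad \nu=r^{-1}\zeta e^t\ell\,m,\qquad \tilde\alpha=(\alpha-a)/\sqrt\varepsilon .
$$
We view $\nu$ as an atomic measure in the variables $(t,y)$. By (5), (7) and Lemma 3.3,
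$$
\int d\nu=1+o(1),\qquad \int|\tilde\alpha|^2d\nu\le2\mathsf e'(t_0)+o(1).\tag{9}
$$

**Step 1: an approximate Fokker–Planck equation.** Let $b\ge w$. Let $\Phi(t,y)$ satisfy, near the support of $\zeta$,
$$
|\Phi|\le C_\delta\log(1/h),\qquad |\partial_t^iD_y^j\Phi|\le C_\delta b^{-i}\quad(1\le i+j\le3).
$$
Applying (4) to $\psi=hr^{-1}\zeta e^t\Phi$ gives $|\int f\,h\mathcal A\Phi\,d\nu|\le C_{r,\delta}\,h\log(1/h)$. Since $DYa=0$, Taylor's formula gives
$$
h\mathcal A\Phi=h(\ell-\mathcal E)\partial_t\Phi+\varepsilon\,\nabla_y\Phi\cdot DY\tilde\alpha+\frac\varepsilon2\sum_vq_v(\alpha)D^2_y\Phi(DYv,DYv)+O\Big(C_\delta\varepsilon\big(\tfrac wb+\sqrt\varepsilon\big)\Big).
$$
By (9), the term $h\mathcal E\,\partial_t\Phi$ has integral $O(C_\delta\varepsilon^{3/2})$. On the support of $\zeta$, we have $f=f_0+O(r)$, $DY=\Pi+O(r)$ and $\alpha=\alpha_0+O(r+\sqrt\varepsilon|\tilde\alpha|)$. Using $f\ell=1$ in the first term, we obtain, uniformly in $\Phi$,
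$$
\int\Big[\frac h\varepsilon\partial_t\Phi+f_0\Big(\nabla_y\Phi\cdot\Pi\tilde\alpha+\frac12\sum_j\sigma_j\partial_j^2\Phi\Big)\Big]d\nu=O(C_\delta w/b)+o(1).\tag{10}
$$

**Step 2: smoothing keeps most of the mass on $S$.** Let $\eta(s)=\frac2\pi(1+s^2)^{-2}$ and $\eta_b(s)=\eta(s/b)/b$. This kernel has a finite first moment, and its derivatives are bounded by multiples of itself. Set
$$
G^0=\eta_{\delta w}(t)\prod_j\eta_\delta(y_j),\qquad b_*=h\varepsilon^{-3/4},\qquad G=G^0*_t\eta_{b_*},\qquad \rho=G*\nu .
$$
Let $\hat S$ be the image, in the variables $(t,y)$, of the union of the cubes $x+h[0,1)^d$ with $x\in S$ and $\zeta(x)>0$. The Jacobian of $(t,Y)$ is $1/f_0+O(r)$ in absolute value, and $h^dw^{-n}=h\varepsilon^{n/2}$. Hence
$$
|\hat S|/r\le\mathsf n'(t_0)/f_0+o(1).\tag{11}
$$

Apply Lemma 3.4 with $\mu_1=h^d$ and $\mu_2=\overline f^{1/2}$. We have $|u-\mu_1-\sqrt m|\le\mu_1\mathbf 1_S$ and $\mu_1^2|S|\le Ch^2$. So the lemma and (9) give $\sum\zeta|\nabla^h\sqrt m|^2\le Cr\varepsilon$. By Cauchy–Schwarz, $\sum\zeta|\nabla^hm|\le Cr\sqrt\varepsilon$, and therefore $\sum|\nabla^h\nu|\le C\sqrt\varepsilon$.

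Spread each atom of $\nu$ uniformly over its cube. The resulting measure $\tilde\nu$ is carried by $\hat S$. In the variables $(t,Y)$, its density has total variation at most $C\sqrt\varepsilon/h=C/w$, while $G^0$ has scale $\delta w$ in every direction. Thus
$$
\|\tilde\nu-G^0*\tilde\nu\|_1\le C\delta,\qquad \|G^0*(\tilde\nu-\nu)\|_1\le Ch/(\delta w)=o(1).
$$
Next, apply (10) with $b=w$ and $\Phi=G^0*F$, for arbitrary measurable $|F|\le1$. This gives $\|\partial_t(G^0*\nu)\|_1\le C_\delta\varepsilon/h$. Hence $\|\rho-G^0*\nu\|_1\le C_\delta b_*\varepsilon/h=o(1)$. Altogether, the mass of $\rho$ outside $\hat S$ is at most $C\delta+o(1)$.

Let $I=\{t:\rho_0(t)>(1+\delta)/r\}$. By (7) with $\theta=\eta_{\delta w}*\eta_{b_*}*\mathbf 1_I$,
$$
\int_I\rho_0\le\frac{|I|}r+o(1)\le\frac1{1+\delta}\int_I\rho_0+o(1).
$$
So $\int_I\rho_0=o(1)$, and the set $B=\hat S\cap\{t\notin I\}$ satisfies
$$
\int_B\rho\ge1-C\delta-o(1).\tag{12}
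$$

**Step 3: an entropy test function.** Put
$$
\Psi=\sum_{i=1}^n(\sigma_i-\sigma_{i+1})\log\rho_i,\qquad \Phi=-G*\Psi,\qquad J=\sum_{j\le i}\sigma_j(\sigma_i-\sigma_{i+1})\int(\partial_j\log\rho_i)^2\rho .
$$
The properties of $\eta$ give $|\partial_t^kD_y^j\rho_i|\le C_\delta b_*^{-k}\rho_i$ and $h^C(1+|(t,y)|)^{-C}\le\rho_i\le h^{-C}$. So $\Phi$ is allowed in (10) with $b=b_*$, and $w/b_*=\varepsilon^{1/4}\to0$. Since $G$ is even,
$$
\int\partial_t\Phi\,d\nu=-\int\rho\,\partial_t\Psi=0,\qquad \sum_j\sigma_j\int\partial_j^2\Phi\,d\nu=J .
$$
By Jensen's inequality, and by Cauchy–Schwarz with $\sum_{i\ge j}(\sigma_i-\sigma_{i+1})=\sigma_j$,
$$
\int|\nabla_y\Phi|^2d\nu\le\int|\nabla_y\Psi|^2\rho\le J .
$$
So (10) yields $J/2\le J/4+\int|\tilde\alpha|^2d\nu+o(1)$.

For $i\ge j$, the function $\partial_j\log\rho_j$ is the conditional mean of $\partial_j\log\rho_i$ given $(t,y_1,\dots,y_j)$. Hence $J_0\le J$, and (9) gives
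$$
J_0/4\le2\mathsf e'(t_0)+o(1).\tag{13}
$$
Normalize $\rho$, whose mass is $1+o(1)$, and apply Lemma 4.2 to $B$. By (11)–(13), letting $h\to0$, then $r\to0$, then $\delta\to0$, we obtain (8). $\square$

### 4.3. Construction of a Small Set of Nodes

Let $\varphi$ be the first Dirichlet eigenfunction of $\mathbb B$, normalized by $\max\varphi=\varphi(0)=1$, and let $\chi=-\log\varphi$. For symmetric matrices with $A>0$ and $0\le\Sigma\le A$, define
$$
\mathcal Lg=\tfrac12\operatorname{Tr}(A^{-1}\Sigma A^{-1}D^2g)-A^{-1}\nabla\chi\cdot\nabla g .
$$
We have $D^2\chi=\nabla\chi\otimes\nabla\chi-D^2\varphi/\varphi$, and $\nabla\varphi\ne0$ on $\partial\mathbb B$. So, locally uniformly in $(A,\Sigma)$,
$$
\mathcal L\chi\le-\tfrac12A^{-1}\nabla\chi\cdot\nabla\chi+C/\varphi\le C-c\varphi^{-2}.\tag{14}
$$

**Lemma 4.4.** *There are positive, locally bounded functions $\kappa_0$ and $\Theta_0$ of $(A,\Sigma)$, with $\Theta_0=\lambda_{\mathbb B}$ when $A=\Sigma$, such that the following holds. For $\kappa\ge\kappa_0$ and $\Theta>\Theta_0$, there is $g\in C_c^\infty(\mathbb B)$ with*
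$$
\sup_{\mathbb B}\big[\tfrac12|\nabla\chi|^2+\mathcal L(\kappa\chi+g)\big]<\Theta/2 .
$$

*Proof.* Let $H=\frac12|\nabla\chi|^2+\kappa\mathcal L\chi$. For $\kappa$ large, (14) gives $H\le C\kappa-\varphi^{-2}$. Set $H=-\infty$ on $\partial\mathbb B$. Then $H_k=\max(H,-k)$ is continuous on $\overline{\mathbb B}$.

Let $\mathcal M$ be the weakly compact set of probability measures $\mu$ on $\overline{\mathbb B}$ with $\int\mathcal Lg\,d\mu=0$ for all $g\in C_c^\infty(\mathbb B)$. The function $(g,\mu)\mapsto\int(H_k+\mathcal Lg)\,d\mu$ is continuous and affine in each variable, and the probability measures form a compact convex set. So the minimax theorem [Si58] gives
$$
\inf_g\max_{\overline{\mathbb B}}(H_k+\mathcal Lg)=\max_{\mu\in\mathcal M}\int H_k\,d\mu .
$$
By compactness, the right side decreases to $\max_{\mathcal M}\int H\,d\mu$ as $k\to\infty$. It remains to bound $\int H\,d\mu$ for those $\mu\in\mathcal M$ with $\int\varphi^{-2}d\mu<\infty$.

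Test the definition of $\mathcal M$ with $g=F_k(\chi)$, where $F_k'=1$ on $[0,k]$, $F_k=0$ on $[k+1,\infty)$, and $F_k'$, $F_k''$ are uniformly bounded. Since $|\mathcal Lg|\le C\varphi^{-2}$, dominated convergence gives $\int\mathcal L\chi\,d\mu=0$. By (14),
$$
2\int H\,d\mu=\int|\nabla\chi|^2d\mu\le C,
$$
with $C$ locally bounded and independent of $\kappa$.

Suppose now that $A=\Sigma$. Then $\mathcal Lg=\frac12\varphi^{-2}\operatorname{div}(\varphi^2A^{-1}\nabla g)$. By elliptic regularity, $\mu=\psi\varphi^2dy$ with $\psi\ge0$ smooth and $\mathcal L\psi=0$. Outside a fixed compact subset of $\mathbb B$ we have $\mathcal L\chi<0$. So, for every $\delta>0$, the function $\psi+\delta\chi$ attains its minimum in that compact set. Hence $\psi$ has an interior minimum, and it is constant by the strong maximum principle. Thus $\int|\nabla\chi|^2d\mu=\int|\nabla\varphi|^2/\int\varphi^2=\lambda_{\mathbb B}$. $\square$

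**Proposition 4.5.** *Under (A1), (A2) and (A4), as $\varepsilon\to0$ and $h/\varepsilon\to0$,*
$$
\limsup\ h(2\varepsilon)^{n/2}N'(h,\varepsilon)\le c_n^+\,\mathcal I^{(d+1)/2}.
$$

*Proof.* Multiply $Y$ by a smooth matrix function of $t$ so that $\Pi(t)=DY(\gamma(t))$ has orthonormal rows. Let $\Sigma(t)$ be the corresponding matrix $\Sigma(\hat\gamma(t))$. It is Lipschitz in $t$.

For small $r>0$, choose on $[-2r,T_0+r]$:

- a Lipschitz positive definite matrix $A(t)\ge\Sigma(t)$;
- a Lipschitz function $\beta(t)>0$;
- a smooth function $\Theta(t)>\Theta_0(A(t),\Sigma(t))$.

Constants may depend on these choices, which we optimize at the end.

**Step 1: the set and the strategy.** Put $w=h/\sqrt\varepsilon$ and $y=\beta A^{-1}Y/w$. For $|y|\le1$,
$$
\nabla_vy=\sqrt\varepsilon\,\beta A^{-1}\Pi v+O(h).\tag{15}
$$
Let $L$ be a large constant. The set $S$ consists of the nodes with
$$
-2r\le t<T_0,\qquad y\in\mathbb B,\qquad \varphi(y)\ge L\sqrt\varepsilon ,
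$$
together with the nodes of a cube of side $Cw$ centered at $\gamma(-r)$. Since $h\ll w\ll1$, counting by volume gives
$$
h\varepsilon^{n/2}|S|\le|\mathbb B|\int_{-2r}^{T_0}f(\gamma)\,\beta^{-n}\det A\,dt+o(1).\tag{16}
$$

As long as $-r\le t<T_0$, we use the following feedback, to which $\mathcal A$ and $\mathcal E$ now refer.

(a) If $\varphi(y)\ge2L\sqrt\varepsilon$, let $\alpha$ be the direction of $\hat\gamma(t)-\sqrt\varepsilon\,\beta\,\Pi^{\mathsf T}\nabla\chi(y)$.

(b) Otherwise, make a deterministic move $\pm he_i$ that increases $\varphi(y)$ by at least $c\sqrt\varepsilon$. Such a move exists by (15), because $\Pi$ is onto and $\nabla\varphi\neq0$ on $\partial\mathbb B$.

For $L$ large, both moves preserve $y\in\mathbb B$ and $\varphi(y)\ge L\sqrt\varepsilon$. If the chain reaches $\{t<-r\}$, it is in the added cube. It then follows grid lines to a node next to $\gamma(-r)$, and continues along grid lines within $O(h)$ of $\gamma$ until it enters $\mathcal K$. This path stays in $S$ until its last step and has bounded cost. Fix $M$ such that $Mr^2$ exceeds this cost.

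**Step 2: a supersolution.** In case (a), put $s=\sqrt\varepsilon/\varphi(y)\le1/(2L)$. We have $|D^j\chi|\le C\varphi^{-j}$ and $a=\hat\gamma(t)+O(w)$. So (5), (15) and Taylor's formula give
$$
\mathcal E=\tfrac12\varepsilon\beta^2\ell(\gamma)|\nabla\chi|^2+O\big(s^2(s+h/\varepsilon)\big),\qquad h\mathcal A\chi=\varepsilon\beta^2\mathcal L\chi+O\big(s^2(s+h/\varepsilon)\big).\tag{17}
$$
By (14), we can fix $L$ so large that $\mathcal E\le\ell/2$ and $h\mathcal A\chi\le C\varepsilon-cs^2$ in case (a). Then, for all large $\kappa$,
$$
\mathcal E+\kappa h\mathcal A\chi\le\varepsilon(C\kappa-\varphi^{-2}).\tag{18}
$$
In case (b), $h\mathcal A\chi\le-c/L$. We fix $\kappa$ large compared with $L$ and $M$.

Apply Lemma 4.4 at each time, with $\kappa f(\gamma(t))$ in place of $\kappa$. By (14) and continuity, each resulting inequality persists at nearby times. A partition of unity in $t$ then gives a smooth $g(t,y)$, vanishing for $y$ near $\partial\mathbb B$, such that
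$$
\tfrac12\ell(\gamma)|\nabla\chi|^2+\mathcal L(\kappa\chi+g)\le\tfrac12\ell(\gamma)\,\Theta-c .\tag{19}
$$
Define
$$
W=T_0-t+M(-t)_+^2+\frac\varepsilon2\int_t^{T_0}\beta^2\Theta+h\big(\kappa\chi(y)+g(t,y)\big).
$$
We claim that $\ell+\mathcal AW\le0$. In case (b), the left side is at most $C(1+M)-c\kappa/L$, which is negative. In case (a), $\alpha\cdot\nabla t=\ell-\mathcal E>0$, so
$$
\ell+\mathcal AW\le\mathcal E+h\mathcal A(\kappa\chi+g)-\tfrac\varepsilon2\beta^2\Theta\,(\ell-\mathcal E)+O(h).
$$
Where $\varphi$ is below a small fixed threshold, $g$ vanishes and this is negative by (18). Elsewhere, the errors in (17), and in the same expansion for $g$, are $o(\varepsilon)$, and this is negative by (19). The claim is proved.

The function $W$ is bounded below, so the chain leaves $\{-r\le t<T_0\}$ in finite expected time. At its exit, $W\ge-Ch$ if $t\ge T_0$, and $W\ge Mr^2$ if $t<-r$. Optional stopping gives
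$$
U_S\le W(0)+Ch=T_0+\frac\varepsilon2\int_0^{T_0}\beta^2\Theta+O(h).\tag{20}
$$

**Step 3: choice of the parameters.** Fix $\beta$ with $\lambda_{\mathbb B}\int_0^{T_0}\beta^2<2$. By (A4), the times in $[0,T_0]$ at which $\det\Sigma=0$ form a compact null set. Cover this set and the two endpoints by finitely many open intervals of small total length.

Take $A=\Sigma+\mathrm{Id}$ on these intervals. Take $A=\Sigma$ elsewhere, except on short transition intervals, where $A-\Sigma$ is interpolated linearly. On the covering intervals, $\Theta_0$ is bounded independently of the covering. On the transition intervals, it is bounded independently of their length, once the covering is fixed.

So we can choose these intervals, then $r$ and $\Theta$, with $\int_0^{T_0}\beta^2\Theta<2$ and with the integral in (16) arbitrarily close to $\int_0^{T_0}f\Delta\,\beta^{-n}$. By (20), $U_S\le T_0+\varepsilon$ for small $\varepsilon$ and $h/\varepsilon$. Hence
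$$
\limsup h\varepsilon^{n/2}N'\le|\mathbb B|\int_0^{T_0}f\Delta\,\beta^{-n}dt .
$$
Finally, approximate the function
$$
\beta_*=\big(2/(\lambda_{\mathbb B}\mathcal I)\big)^{1/2}(f\Delta)^{1/(d+1)}
$$
uniformly from above by positive Lipschitz functions, and rescale them slightly to meet the constraint on $\beta$. The right side tends to $2^{-n/2}c_n^+\mathcal I^{(d+1)/2}$. $\square$

### 4.4. The Minimal Number of Nodes

We can now collect the two bounds into our main result.

**Theorem 4.6.** *Under (A1), (A2) and (A4), the following statements hold for $N$ and for $N'$.*

(i) *There are $c,C,C_0,\varepsilon_0>0$ such that, for $C_0h\le\varepsilon\le\varepsilon_0$,*
$$
c\,h^{-1}\varepsilon^{-(d-1)/2}\le N(h,\varepsilon)\le C\,h^{-1}\varepsilon^{-(d-1)/2}.
$$

(ii) *As $h,\varepsilon\to0$ with $h\log(1/h)/\varepsilon\to0$, all limit points of $h(2\varepsilon)^{n/2}\mathcal I^{-(d+1)/2}N(h,\varepsilon)$ lie in $[c_n^-,c_n^+]$. As $n\to\infty$, both $(c_n^-)^{1/n}$ and $(c_n^+)^{1/n}$ are equivalent to $\sqrt{\pi en/2}$.*

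(iii) *For $d=2$, in the same regime of $h$ and $\varepsilon$,*
$$
N(h,\varepsilon)\sim\frac{\pi}{h\sqrt{2\varepsilon}}\left(\int_0^{T_0}\big(f(\gamma)\Delta(\hat\gamma)\big)^{2/3}dt\right)^{3/2}.
$$

*Proof.* In view of (2), statement (i) follows from Theorem 3.5, Lemma 4.1 and Proposition 4.5. The bounds in (ii) are Propositions 4.3 and 4.5. The equivalents follow from Stirling's formula and from $\lambda_{\mathbb B}^{1/2}=j_{n/2-1,1}\sim n/2$, where $j_{s,1}$ is the first positive zero of the Bessel function of order $s$. Finally, $c_1^-=c_1^+=\pi$. $\square$

**Remark 4.7.** Apart from the short exceptional intervals, the tubes of Proposition 4.5 have ellipsoidal sections whose semi-axes are proportional to the eigenvalues of $\Sigma$. In the plane they are asymptotically optimal among all sets of nodes, and their limiting width is
$$
\pi h\sqrt{\mathcal I/(2\varepsilon)}\;\Delta^{2/3}f^{-1/3}.
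$$
This profile does not involve the Hessian of the value function, which determines the shape of the neighborhoods used in [AGL23].

**Remark 4.8.** For the upwind scheme, $f=1$ and a trajectory of length $1$ along the main diagonal, we have $\mathcal I^{(d+1)/2}=d^{-n/2}$. So the limit points of $h\varepsilon^{n/2}N$ are of the form $(\pi e/4)^{n/2}e^{o(n)}$ as $n\to\infty$.

## 5. Application to the Computational Complexity of the Multilevel Fast-Marching Method

Call *domain restriction method* any procedure of the following kind on the grid of step $h$. It starts from the values $0$ on $\mathcal K$ and $1$ elsewhere. It applies the update (1) at nodes of its choice, in any order, possibly with some neighboring values replaced by $1$. It then returns the time corresponding to the value at $0$. Its choices may use any information, including the exact solution. The undiscounted version, with $+\infty$ in place of $1$, is also allowed.

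For schemes satisfying (A2), this class contains the A\* variants of [CCV14] and the finest level of the multilevel method of [AGL23].

**Corollary 5.1.** *Let $\varepsilon$ be small and $h\le C\varepsilon$. Suppose that a domain restriction method returns a time at most $T_0+\varepsilon$.*

(i) *Under (A1), (A2) and (A4), it updates at least $c\,\varepsilon^{-(d+1)/2}$ distinct nodes.*

(ii) *Under (A1)–(A3), it updates at least $c\,\varepsilon^{-(d+3)/4}$ distinct nodes.*

*Proof.* Let $S$ be the set of updated nodes. The update is monotone, so by induction the current values are always at least $z_S$. Hence $T_S\le T_0+\varepsilon$ and $|S|\ge N(h,\varepsilon)$. The undiscounted case gives $|S|\ge N'(h,\varepsilon)$ in the same way. Apply Theorem 3.5, with the clock of Lemma 4.1 for (i). $\square$

**Remark 5.2.** The condition $h\le C\varepsilon$ is the usual choice of mesh for a scheme of order at most $1$. By (i), the exponent $(d+1)/2$ obtained conditionally in [AGL23] cannot be improved by a better choice of the restricted domains. By (ii), the complexity $\widetilde O(\varepsilon^{-1})$ considered in [AGL23, AL24] is impossible for isotropic speeds, however stiff the value function, unless some optimal trajectory has a nonregular direction almost everywhere. For the schemes of Section 2.2, this means that its velocity almost always lies in a coordinate hyperplane.

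**Remark 5.3.** For $d\ge3$, we do not determine the exact constant between $c_n^-$ and $c_n^+$. We also do not claim that the term $\sqrt h$ in Theorem 3.5 is optimal for Lipschitz speeds. The lower bounds concern a fixed monotone stencil on a Cartesian grid. They do not apply to meshes aligned with the trajectory, to stencils that grow as $h\to0$, or to nonmonotone schemes.
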